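# A Short Proof of the Approximation Bound for Direct Optimization of Average Precision

Claude

*Autonomous unpublished manuscript*

## Abstract

Smooth approximations of information retrieval (IR) measures are widely used as training objectives in learning to rank. Qin, Liu and Li built such approximations from logistic functions and bounded their errors. Their most demanding result is the bound for average precision (AP), proved by estimating single documents and pairs of documents separately. This paper gives a proof in three short steps, with no auxiliary lemma. It treats each precision as one fraction and uses the fact that this fraction is at most 1. The proof yields the full theorem, with a weaker hypothesis and with the constant 2 in its second term replaced by the optimal constant 1.

## 1 Introduction

The subject of this paper is the accuracy of smooth surrogates for IR measures. Qin, Liu and Li [4] smooth AP in two stages. One logistic function, of scale $\alpha$, approximates the positions of documents. Another, of scale $\beta$, approximates comparisons between positions.

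Let $m$ be the number of relevant documents, let $\varepsilon$ be the largest error in a position, and put

$$\eta=\frac{1}{1+\exp(\beta(1-2\varepsilon))}.$$

Theorem 5 of [4] states that, whenever $\varepsilon<1/2$,

$$|\widehat{\mathrm{AP}}-\mathrm{AP}|<\eta\sum_{i=1}^{m}\frac1{i-\varepsilon}+2\varepsilon\sum_{i=1}^{m}\frac1{i(i-\varepsilon)}. \tag{1}$$

No result in [4] is labelled as the main theorem. We take it to be (1), because this is the only bound that involves both stages of the framework and it has by far the longest proof. The learning-theoretic statements of [4] (Theorems 1, 2 and 7 there) are standard facts about empirical risk minimization and are not treated here.

The original proof of (1) is long for three reasons.

First, it splits the error into a sum over documents and a sum over pairs, and each sum needs its own estimate.

Second, it perturbs a separate quotient for every pair, so the two kinds of error must be carried together through a double sum.

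Third, the two estimates have different coefficients and must be recombined at the end.

All three steps can be avoided.

- We add up the numerator of each precision before dividing. For the $i$-th relevant document the exact numerator is $i$, and the smooth numerator is within $(m-1)\eta$ of it.

- We then perturb this one fraction. The error of its denominator enters multiplied by the precision itself, which is at most 1. Hence the two errors simply add, and (1) follows by averaging.

The contribution is this simpler proof, together with the sharper bounds that it gives. The position and NDCG bounds of [4] are also proved, so that the account of approximation accuracy is complete. Their proofs are condensed forms of the original arguments, and the proof of (1) uses neither.

Section 2 recalls the measures and earlier work. Section 3 defines the surrogates and rewrites them. Section 4 states and discusses the results, and Section 5 concludes. All proofs are in the Appendix, with the main one in A.2.

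## 2 Related Work

### 2.1 IR Measures

Fix a query with a set $\mathcal X$ of $n$ documents. Each document $x$ has a score $s_x$ and a relevance label $r(x)\ge0$. As in [4], the scores are distinct. Let $\pi(x)$ be the position of $x$ when the documents are sorted by decreasing score. We assume that some label is positive, since otherwise the measures are undefined.

For binary labels, let $D_+$ be the set of relevant documents and let $m=|D_+|$. AP is the mean of the precisions at these documents:

$$\mathrm{AP}=\frac1m\sum_{y\in D_+}\frac{|\{x\in D_+:\pi(x)\le\pi(y)\}|}{\pi(y)}. \tag{2}$$

For graded labels, the normalized discounted cumulative gain is

$$\mathrm{NDCG}=N_n^{-1}\sum_{x\in\mathcal X}\frac{2^{r(x)}-1}{\log_2(1+\pi(x))}, \tag{3}$$

where $N_n$ is the largest value of the sum over all rankings. Thus $0<\mathrm{NDCG}\le1$.

### 2.2 Direct Optimization of IR Measures

One line of work optimizes a bound on the measure, as in SVM$^{map}$ [9]. Another smooths the measure, as in SoftRank [6] and the framework of [4, 5]. Bruch et al. [2] revisited that framework empirically with neural networks. Yu [8] quotes its position bound and proposes a different way to differentiate ranks. Thonet et al. [7] prove error bounds for AP and NDCG surrogates built from softmax functions, which differ from the surrogates considered here.

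The closest earlier work is Appendix A.3 of [4], and we know of no other proof of (1). All comparisons and theorem numbers refer to that report. We have not checked the proofs in the journal version [5].

The ingredients used below are known. The logistic tail estimate and the lower bound $i-\varepsilon$ on the smooth position of the $i$-th relevant document are both used in [4]. Writing AP as a mean of ratios of two ranks is standard, and it is the starting point of Smooth-AP [1, Eq. (2)]. The identity for the error of a ratio in (9) is familiar from ratio estimation in survey sampling [3], and [4] applies a form of it to each pair. The simplification comes from applying it to the whole precision.

## 3 General Framework

### 3.1 Position and Truncation Function Approximation

The definitions in this subsection are those of [4]. Let $\sigma(t)=1/(1+e^{-t})$. This function is positive and strictly increasing, and it satisfies $\sigma(t)=1-\sigma(-t)$. For $\alpha>0$, the smooth position and its largest error are

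$$\hat\pi(x)=1+\sum_{y\in\mathcal X,\,y\ne x}\sigma\big(\alpha(s_y-s_x)\big),\qquad \varepsilon=\max_{x\in\mathcal X}|\hat\pi(x)-\pi(x)|. \tag{4}$$

The surrogate $\widehat{\mathrm{NDCG}}$ is (3) with $\hat\pi$ in place of $\pi$. For $\beta>0$, the surrogate of AP is

$$\widehat{\mathrm{AP}}=\frac1m\sum_{y\in D_+}\Bigg(\frac1{\hat\pi(y)}+\sum_{x\in D_+,\,x\ne y}\frac{\sigma\big(\beta(\hat\pi(y)-\hat\pi(x))\big)}{\hat\pi(y)}\Bigg). \tag{5}$$

### 3.2 Measure Reformulation

List the relevant documents from top to bottom. Let $p_1<\dots<p_m$ be their positions, and let $q_1,\dots,q_m$ be their smooth positions. The $p_i$ are distinct positive integers, so $p_i\ge i$. By definition, $|q_i-p_i|\le\varepsilon$. In this notation, (2) and (5) read

$$\mathrm{AP}=\frac1m\sum_{i=1}^m\frac{i}{p_i},\qquad \widehat{\mathrm{AP}}=\frac1m\sum_{i=1}^m\frac{k_i}{q_i},\qquad k_i=1+\sum_{j\ne i}\sigma\big(\beta(q_i-q_j)\big). \tag{6}$$

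## 4 Theoretical Analysis

### 4.1 Position Function Approximation

The first result, Theorem 3 of [4], controls $\varepsilon$ in terms of the scores. It is proved in Appendix A.1.

**Theorem 1.** *Let $n\ge2$, $x\in\mathcal X$ and $\delta_x=\min_{y\ne x}|s_x-s_y|$. Then*

$$|\hat\pi(x)-\pi(x)|\le\frac{n-1}{1+\exp(\alpha\delta_x)}.$$

*The inequality is strict for $n\ge3$ and is an equality for $n=2$.*

The strict inequality printed in [4] therefore needs $n\ge3$. Replacing $\delta_x$ by $\min_x\delta_x$ gives the corresponding bound on $\varepsilon$, which is Corollary 4 of [4]. In particular, $\varepsilon\to0$ as $\alpha\to\infty$.

### 4.2 Measure Approximation

The main result is proved in Appendix A.2.

**Theorem 2.** *If $\varepsilon<1$, then for every $\beta>0$,*

$$|\widehat{\mathrm{AP}}-\mathrm{AP}|\;\le\;\frac{(m-1)\eta+\varepsilon}{m}\sum_{i=1}^m\frac1{i-\varepsilon}\;<\;\eta\sum_{i=1}^m\frac1{i-\varepsilon}+\varepsilon\sum_{i=1}^m\frac1{i(i-\varepsilon)}. \tag{7}$$

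*In particular, (1) holds.*

The five-document example of [4] has $\varepsilon\approx0.00118$, $m=1$ and $\beta=100$. There (1) bounds the error by $0.0024$, and (7) bounds it by $0.0012$.

The constant 1 multiplying the last term of (7) cannot be lowered. Take two documents, of which only the top one is relevant. Then $q_1=1+\varepsilon$, and the error equals $\varepsilon/(1+\varepsilon)$ for every $\beta$. The right side of (7) tends to $\varepsilon/(1-\varepsilon)$ as $\beta\to\infty$. The ratio of these two quantities tends to 1 as $\alpha\to\infty$.

Because the proof isolates the error $k_i-i$, any better estimate of it can be substituted directly. A geometric series gives the following bound, proved in Appendix A.3.

**Proposition 3.** *If $\varepsilon<1/2$, then*

$$|\widehat{\mathrm{AP}}-\mathrm{AP}|\le\frac{2(1+\ln m)}{m}\left(\varepsilon+\frac1{\exp(\beta(1-2\varepsilon))-1}\right).$$

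For fixed $\varepsilon$ and $\beta$, this bound tends to 0 as $m$ grows, whereas the right side of (1) tends to infinity.

The last result, Theorem 6 of [4], is proved in Appendix A.4.

**Theorem 4.** *If $n\ge2$, then*

$$|\widehat{\mathrm{NDCG}}-\mathrm{NDCG}|<\frac{\varepsilon}{2\ln2}\,\mathrm{NDCG}\le\frac{\varepsilon}{2\ln2}.$$

### 4.3 Remarks

Table 1 matches the steps of the two proofs of (1).

*Table 1: Steps in the two proofs*

| Step | Appendix A.3 of [4] | Appendix A.2 below |
|---|---|---|
| Separate documents from pairs | Eq. (33) | not needed |
| Bound the logistic errors | Eq. (35), by the argument for Eq. (31) | Eq. (8) |
| Perturb quotients | twice, Eqs. (34) and (37) | once, Eq. (9) |
| Sum the errors | a double sum and a single sum, Eqs. (36) and (38) | one average |
| Recombine the two parts | last two displays | not needed |

- The pairwise estimate in [4] replaces each indicator $\mathbf 1\{\pi(x)<\pi(y)\}$ by 1. This discards the fact that, for the $i$-th relevant document, the indicators and the leading 1 add up to exactly $i\le p_i$. Keeping that fact makes the proof both shorter and sharper.

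- The proof of Theorem 2 never uses the formula for $\hat\pi$. It applies to any approximate positions with error at most $\varepsilon<1$, even if they put the documents in the wrong order.

## 5 Conclusions and Future Work

The AP bound of Qin, Liu and Li follows from one estimate for a numerator and one identity for a fraction. The same argument weakens the hypothesis from $\varepsilon<1/2$ to $\varepsilon<1$ and halves the second term of the bound.

All the measure bounds above depend on the largest position error, which a single near tie in the scores can make large. The identity in (9) keeps the errors of the individual documents apart. It may therefore be useful for bounding the expected error when the scores are random.

## A Approximation Accuracy Analysis

### A.1 Proof of Theorem 1

*Proof.* In (4), apply $\sigma(t)=1-\sigma(-t)$ to the $\pi(x)-1$ documents above $x$. This gives

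$$\hat\pi(x)-\pi(x)=\sum_{y\ne x}\operatorname{sgn}(s_x-s_y)\,\sigma(-\alpha|s_x-s_y|).$$

Each of the $n-1$ terms has absolute value at most $\sigma(-\alpha\delta_x)$, which proves the bound. Equality holds exactly when all the other scores lie on the same side of $s_x$ at distance $\delta_x$. Since the scores are distinct, this happens exactly when $n=2$. □

### A.2 Proof of Theorem 2

*Proof.* Apply $\sigma(t)=1-\sigma(-t)$ to the $i-1$ terms of $k_i$ with $j<i$:

$$k_i-i=\sum_{j>i}\sigma\big(\beta(q_i-q_j)\big)-\sum_{j<i}\sigma\big(\beta(q_j-q_i)\big). \tag{8}$$

For $a<b$ we have $q_a-q_b\le p_a-p_b+2\varepsilon\le-(1-2\varepsilon)$. So each of the $m-1$ summands lies in $(0,\eta]$, and $|k_i-i|\le(m-1)\eta$.

Since $i/p_i\le1$ and $q_i\ge p_i-\varepsilon\ge i-\varepsilon>0$,

$$\left|\frac{k_i}{q_i}-\frac{i}{p_i}\right|=\frac{\left|(k_i-i)-\frac{i}{p_i}(q_i-p_i)\right|}{q_i}\le\frac{|k_i-i|+\varepsilon}{i-\varepsilon}\le\frac{(m-1)\eta+\varepsilon}{i-\varepsilon}. \tag{9}$$

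By (6), averaging over $i$ gives the first inequality of (7). The second holds term by term, because $\frac{m-1}{m}\eta<\eta$ and $\frac{\varepsilon}{m}\le\frac{\varepsilon}{i}$. □

### A.3 Proof of Proposition 3

*Proof.* Put $\gamma=\beta(1-2\varepsilon)>0$. Each consecutive gap $q_{a+1}-q_a$ is at least $1-2\varepsilon$, and $\sigma(t)\le e^t$. Hence

$$\sigma\big(\beta(q_a-q_b)\big)\le e^{-(b-a)\gamma}\qquad\text{for }a<b.$$

Both sums in (8) therefore lie between 0 and $\sum_{d\ge1}e^{-d\gamma}=1/(e^\gamma-1)$, so $|k_i-i|\le1/(e^\gamma-1)$. Insert this into the first inequality of (9) and average over $i$, using

$$\sum_{i=1}^m\frac1{i-\varepsilon}\le\sum_{i=1}^m\frac2i\le2(1+\ln m).\qquad\square$$

### A.4 Proof of Theorem 4

*Proof.* Since $n\ge2$, the top document has smooth position greater than 1, so $\varepsilon>0$. Let $w_x\ge0$ be the contribution of $x$ to (3), so that $\sum_xw_x=\mathrm{NDCG}\in(0,1]$. Then

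$$\widehat{\mathrm{NDCG}}-\mathrm{NDCG}=\sum_{x\in\mathcal X}w_x\,\frac{\ln(1+\pi(x))-\ln(1+\hat\pi(x))}{\ln(1+\hat\pi(x))}.$$

Both $\pi(x)$ and $\hat\pi(x)$ are at least 1, and the derivative of $\ln(1+t)$ is less than $1/2$ for $t>1$. Thus every numerator has absolute value less than $\varepsilon/2$, and every denominator is at least $\ln2$. Summing with the weights $w_x$ gives the result. □
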